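# Tomography of Clifford-Entanglable States Requires Cubic Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state obtained by applying an unknown Clifford unitary to a product of small blocks can be learned from polynomially many copies, measured two at a time. Liao and Zhuang asked whether this extends to Clifford-entanglable states, in which the unitary is replaced by a Clifford channel or a mixture of such channels. We determine how many copies a learner for this class must hold at once. At constant accuracy, joint measurements on $\Theta(n^2)$ copies are necessary and sufficient: with smaller blocks, exponentially many copies are needed. More generally, polynomial-copy tomography to trace-norm error $\varepsilon$ needs, and can be done with, $\widetilde\Theta(n^3/\varepsilon^2)$ qubits of quantum memory, even when the learner may compress its memory arbitrarily. The lower bounds hold when the input is the known state $|T\rangle^{\otimes n}$ and the channel is a Clifford unitary followed by the loss of some qubits. We also show that a small memory detects essentially no more than Bell sampling for any highly mixed state in a random Clifford frame. Consequently, every non-stabilizer qubit state yields marginals whose tomography requires $\Omega(n^2)$ qubits of memory or exponentially many copies.

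## I. Introduction

The number of copies is only one cost of learning a structured quantum state. Pure states with short descriptions can be learned by measuring each copy on arrival [1]. For mixed states it may be necessary to store copies and measure them together [2]. How much storage a given structure requires is much less well understood than how many copies it requires.

Liao and Zhuang [3] studied Clifford-encoded block-product (CEBP) states $U_{\rm c}(\bigotimes_a\rho_a)U_{\rm c}^\dagger$, where $U_{\rm c}$ is an unknown Clifford unitary and the $\rho_a$ are mixed states on blocks of bounded size. They learn these states from polynomially many copies using two-copy Bell measurements [4]. For pure blocks, polynomial-time algorithms are also known [5,6]. Reference [3] leaves open the extension to *Clifford-entanglable* (CE) states, obtained from Clifford channels and their mixtures. This class describes, for example, an encoded state that has lost some of its qubits.

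This leads to the question: *does tomography with few copies at a time survive when the Clifford encoding is no longer invertible?*

We show that it does not, and we determine what replaces it. CE states remain learnable from polynomially many copies, but the necessary and sufficient quantum memory grows from one copy to $\widetilde\Theta(n^2/\varepsilon^2)$ copies. A second theorem shows that a related obstruction is generic. It applies to uniformly random encoders and to every non-stabilizer single-qubit input.

Lower bounds on the number of jointly measured copies go back to Hallgren *et al.* [7], for hidden subgroup states. Hierarchies in this number were constructed in Refs. [8,9]. In those models only classical information passes from one block of copies to the next. A persistent memory is harder to control, because it can hold compressed pieces of very many copies. The published persistent-memory separations we know of for learning or testing $n$-qubit states concern memories of $O(n)$ qubits [2,10–13]. The closest in subject are the bounds of Arunachalam and Schatzki for stabilizer states [11] and of Li, Ye, and Deng for noisy shallow circuits [12]. On the algorithmic side, hypothesis selection learns any class with a net of size $M$ from $\widetilde O(\log^3M/\varepsilon^2)$ copies [14]. Sample efficiency of the CE class follows from this, so our contribution is the memory threshold.

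Our lower bounds borrow three ideas: the subset expansion of Ref. [7], the grouping of subsets by their first elements due to Forbes and Kelley [15], and the use of small-bias Pauli ensembles due to Ambainis and Smith [16].

Section II defines the state class and the memory model. Section III gives the learning protocol, and Sec. IV gives the matching lower bound. Section V treats random Clifford frames, and Sec. VI discusses what remains open. Complete proofs are in the Supplemental Material (SM).

## II. State Class and Learning Problem

A *Clifford channel* appends stabilizer ancillas, applies a Clifford unitary, and discards some qubits [17]. A CE state with block size $d$ and $m$ components has the form

$$
\rho=\sum_{l=1}^m p_l\,\mathcal N_l\Big(\bigotimes_a\rho_{l,a}\Big). \tag{1}
$$

Here $p$ is a probability vector, and each $\mathcal N_l$ is a Clifford channel from $n$ qubits to a common output of at most $n$ qubits. The $\rho_{l,a}$ are arbitrary states on disjoint blocks of at most $d$ qubits, and the partition may depend on $l$.

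Our lower bounds use a small subclass. For a qubit state $\tau$, let $\mathsf{Marg}_n(\tau)$ consist of all marginals of the states $U_{\rm c}\tau^{\otimes n}U_{\rm c}^\dagger$. These have $d=m=1$ and a known input. We write $\mathsf{Marg}_n(T)$ when the input is $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$.

A *learner with $q$ qubits of memory* receives copies one at a time. In each round it applies an arbitrary instrument to its memory and the new copy. It keeps a $q$-qubit output and a classical outcome. The instrument may depend on all earlier outcomes. Classical storage, computation, and workspace within a round are unrestricted.

A *$k$-copy learner* is the special case that measures blocks of at most $k$ copies adaptively and keeps nothing quantum between blocks. It uses at most $kn$ qubits of memory.

**Problem 1 (Tomography of CE states).** Given $n,d,m,\varepsilon,\delta$ and copies of a state of the form (1), output a state $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\varepsilon$, with probability at least $1-\delta$.

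**Theorem 2 (Informal).** *For fixed $d$ and $m$, the quantum memory needed to solve Problem 1 with $\mathrm{poly}(n/\varepsilon)$ copies is $\widetilde\Theta(n^3/\varepsilon^2)$ qubits.*

Throughout, $\log$ is base two, and $s_\rho(P)=|\mathrm{Tr}(\rho P)|^2$ is the score of the Pauli operator $P$.

## III. Memory-Efficient Learning Protocol

### A. Finding a large expectation value

The only collective measurement in the protocol is the following one.

**Lemma 3.** *Let $O_1,\dots,O_M$ be Hermitian with $\|O_i\|\le1$, and let $0<\eta\le1/2$. There is a measurement on $O(\eta^{-2}\log(M/\eta))$ copies of an unknown state $\rho$ whose outcome $j$ satisfies $\mathrm{Tr}(\rho O_j)\ge\max_i\mathrm{Tr}(\rho O_i)-\eta$ with probability at least $1/2$.*

This is a version of threshold search [14] with one logarithm of $M$ in place of two. The proof charges the measurement disturbance to the number of disturbed copies. We recall this method from Ref. [18] and claim no novelty for the lemma. A short proof is in Sec. S2.

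### B. The algorithm

The learner discards candidates using tests against their average, in the spirit of Ref. [19].

**Algorithm 1. Tomography of CE states.**

*Require:* copies of $\rho$, and an $\eta$-net $\sigma_1,\dots,\sigma_M$ of the class in trace norm, where $\eta=\varepsilon/8$.

1. Set $V=[M]$.
2. Let $\bar\sigma$ be the average of $\{\sigma_i\}_{i\in V}$, and let $O_i=\mathrm{sign}(\sigma_i-\bar\sigma)$.
3. Apply Lemma 3 repeatedly, on fresh copies and with accuracy $\eta/2$, to the observables $[O_i-\mathrm{Tr}(\bar\sigma O_i)I]/2$.
4. For each returned index $j$, obtain an estimate $v_j$ of $\mathrm{Tr}(\rho O_j)$ to accuracy $\eta$ by single-copy measurements. Keep the index with the largest gap $v_j-\mathrm{Tr}(\bar\sigma O_j)$.
5. If the gap is at most $4\eta$, return $\bar\sigma$. Otherwise delete from $V$ every $i$ with $\mathrm{Tr}(\sigma_iO_j)<v_j-2\eta$, and go to step 2.

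### C. Guarantee

**Theorem 4 (Upper bound).** *Put $L=m\,[n^2+n4^d\log(2n/\varepsilon)]$. Problem 1 is solved by a $k$-copy learner with $k=O(L/\varepsilon^2)$ that uses $\widetilde O(L^2/\varepsilon^3)$ copies in total.*

For fixed $d$ and $m$ and for $\varepsilon\ge2^{-n}$, this gives $k=O(n^2/\varepsilon^2)$, and hence $O(n^3/\varepsilon^2)$ qubits of memory.

## IV. Memory Lower Bound

### A. A hard family of marginals

We build states in $\mathsf{Marg}_n(T)$ from three gadgets.

*Random bits.* Since $\langle T|Z|T\rangle=0$, applying CZ between a qubit and a fresh $|T\rangle$, and discarding the latter, dephases the qubit. Dephasing $|T\rangle$ gives a uniform bit. Dephasing $H|T\rangle$ gives a bit with $\langle Z\rangle=2^{-1/2}$. The parity of $v$ such bits has bias $\lambda=2^{-v/2}$.

*A weak parity signal.* Add $r-1$ uniform bits onto the biased bit with CNOT gates. This gives a *data register* in the state $(I+\lambda Z^{\otimes r})/2^r$.

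*Randomly switched rotations.* Apply CNOT from a data qubit to a fresh $|T\rangle$, and dephase the target. The target then holds a uniform bit $e$, and the data qubit has undergone $T^{(-1)^e}$ [20]. Do this twice, with outcomes $e,e'$, and put $\kappa=1+e+e'\bmod2$. The pair $(\kappa,e)$ is uniform, and the data qubit has undergone $S^{\kappa(-1)^e}$. Conjugating by $H$ gives the same gadget about the $X$ axis.

Let $r=\lfloor n/20\rfloor$ and $2\le v\le r$. Apply three switched rotations to each data qubit $i$, about $X$, then $Z$, then $X$. Call the resulting bits $(\kappa_{i1},e_{i1})$, $(\kappa_{i2},e_{i2})$, $(\kappa_{i3},e_{i3})$. Prepare also a uniform *seed* $s\in\mathbb F_2^{2r}$.

The unknown key is $h=(a_{i1},a_{i2},a_{i3},b_i)_{i\in[r]}$, with all entries uniform in $\mathbb F_2^{2r}$. Using CNOT gates from the seed, replace

$$
\kappa_{ij}\mapsto\kappa_{ij}+a_{ij}\cdot s,\qquad e_{i1}\mapsto e_{i1}+b_i\cdot s .
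$$

The seed and the resulting $6r$ bits form a classical *record* $y$. It is uniform and independent of $h$. The construction consumes at most $18r+2v\le n$ copies of $|T\rangle$. Keeping the record and the data register gives

$$
\rho_h=\mathbb E_y\,|y\rangle\langle y|\otimes\frac{I+\lambda U_h(y)}{2^r}\in\mathsf{Marg}_n(T). \tag{2}
$$

Here $U_h(y)$ is a signed Pauli string. Label single-qubit Paulis by $(x,z)\in\mathbb F_2^2$. The $X$ rotation acts as $(x,z)\mapsto(x+z,z)$, and the $Z$ rotation acts as $(x,z)\mapsto(x,z+x)$. Starting from $(0,1)$, the label of $U_h(y)$ on qubit $i$ is therefore

$$
x_i=\kappa_{i1}+\kappa_{i3}+\kappa_{i1}\kappa_{i2}\kappa_{i3},\qquad z_i=1+\kappa_{i1}\kappa_{i2}. \tag{3}
$$

Given $y$, each $\kappa_{ij}$ equals $a_{ij}\cdot s$ plus a known bit. The vectors $b_i$ enter $U_h(y)$ only through the sign

$$
\prod_i(-1)^{\kappa_{i1}\,(b_i\cdot s)} . \tag{4}
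$$

The labels (3) are never $(0,0)$, so $\rho_h$ is at trace-norm distance $\lambda$ from the maximally mixed state. That state is also in $\mathsf{Marg}_n(T)$.

### B. Sketch of the argument

The key has $\Theta(n^2)$ bits, and one copy carries $O(\lambda^2)$ bits about it. We show that retaining this information costs $\Omega(n)$ qubits per copy.

Expand the square root of a measurement effect in the Pauli basis. If the memory has $q$ qubits, a typical term has high weight on all but $O(q/n)$ copies. Every nonzero combination of the two labels in Eq. (3) is nonlinear in the key. Averaging over the key therefore suppresses the contribution of high-weight copies by as much as $2^{-\Omega(n^2)}$. The signs (4) make different subsets of copies orthogonal, which produces the factor $\lambda^{-2}$ in the bound.

### C. Guarantee

**Theorem 5 (Lower bound).** *There is a constant $c>0$ such that the following holds for all large $n$ and $2^{-cn}\le\varepsilon\le1/5$. Suppose that a learner uses $N$ copies and learns every state in $\mathsf{Marg}_n(T)$ to error $\varepsilon$ with probability at least $2/3$.*

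*(a) If it has $q$ qubits of memory and $N\le2^{cn}$, then*

$$
q\ \ge\ \frac{c\,n^3}{\varepsilon^2\log(2+N/n^2)} .
$$

*(b) If it is a $k$-copy learner with $k\le cn^2/[\varepsilon^2\log(1/\varepsilon)]$, then $N\ge2^{cn}$.*

Theorems 4 and 5 prove Theorem 2. At constant accuracy, part (b) matches Theorem 4 up to a constant factor. Increasing the block size by that factor takes the copy complexity from exponential to polynomial.

## V. Random Clifford Frames

The encoders of Sec. IV are specially designed. We now consider an arbitrary state in a uniformly random Clifford frame. For a fixed learner, let $\mathsf P_\rho$ be its output distribution on copies of $\rho$, and let $\mathsf P_0$ be its output distribution on the maximally mixed state.

**Theorem 6 (Pauli scores control small memories).** *Let $\sigma$ be any $n$-qubit state. Put $\Lambda=2^n\mathrm{Tr}\,\sigma^2$ and $\mu=\max\{2^{-n},\max_{P\ne I}s_\sigma(P)\}$. For a uniformly random Clifford unitary $C$, every learner with $N$ copies and $q$ qubits of memory satisfies*

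$$
\mathbb E_C\big\|\mathsf P_{C\sigma C^\dagger}-\mathsf P_0\big\|_1\le32\,N\,2^{32q/n}\,\Lambda\,\mu^{1/64}. \tag{5}
$$

Conversely, Bell sampling detects a nonidentity score $\mu$ from $O(n/\mu^2)$ copies [3]. So when $\Lambda=\mathrm{poly}(n)$, a memory of $O(\log n)$ copies detects the state with polynomially many copies exactly when Bell sampling does.

Theorem 6 also classifies the single-qubit inputs for which qubit loss is harmless.

**Corollary 7 (Dichotomy).** *Let $\tau$ be a qubit state.*

*(a) If $\tau$ is a pure stabilizer state or is maximally mixed, then a two-copy learner learns $\mathsf{Marg}_n(\tau)$ from $O(n)$ copies.*

*(b) Otherwise there is $c_\tau>0$ such that, for large $n$, no learner with $c_\tau n^2$ qubits of memory and $2^{c_\tau n}$ copies learns $\mathsf{Marg}_n(\tau)$ to trace-norm error $1$. This holds on average over uniformly random $U_{\rm c}$, with a suitable constant fraction of the qubits discarded.*

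## VI. Discussion

Invertibility of the encoder is essential to few-copy tomography of Clifford-encoded product states. The obstruction is not the entanglement or magic of the observed state. Each state (2) is a classical mixture of product stabilizer states. The magic of the input serves only to make the measurement basis a nonlinear function of the key.

Three gaps remain. First, the persistent-memory bound loses a factor $\log(2+N/n^2)$, and we do not know whether $cn^3$ qubits already force exponentially many copies. Second, for inputs other than $|T\rangle$, Corollary 7 and Theorem 4 place the memory between $n^2$ and $n^3$. Third, Algorithm 1 is not computationally efficient, and we make no claim about running time.

## References

[1] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, and M. C. Caro, Learning quantum states and unitaries of bounded gate complexity, arXiv:2310.19882.

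[2] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021.

[3] P. Liao and Q. Zhuang, Sample-efficient tomography of a class of mixed states with extensive entanglement and magic, arXiv:2609.27177.

[4] A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.

[5] T. Haug, Efficient learning of Clifford-scrambled product states, arXiv:2609.27128.

[6] G. Aguilar, S. Jerbi, J. Eisert, and L. Bittel, Efficient learning of Clifford disentanglers and typical $t$-doped unitaries with exponentially more $T$ gates, arXiv:2609.27565.

[7] S. Hallgren, C. Moore, M. Rötteler, A. Russell, and P. Sen, Limitations of quantum coset states for graph isomorphism, J. ACM **57** (2010).

[8] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, A hierarchy for replica quantum advantage, arXiv:2111.05874.

[9] J. Nöller, V. T. Tran, M. Gachechiladze, and R. Kueng, An infinite hierarchy of multi-copy quantum learning tasks, arXiv:2510.08070.

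[10] S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, FOCS 2024.

[11] S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory, arXiv:2607.02444.

[12] W. Li, Q. Ye, and D.-L. Deng, Absence and presence of noise-robust quantum learning advantage, arXiv:2612.11662.

[13] An exponential memory hierarchy in quantum learning: Causal limits on qubit reuse, arXiv:2612.48722.

[14] C. Bădescu and R. O'Donnell, Improved quantum data analysis, TheoretiCS **3**, 7 (2024).

[15] M. A. Forbes and Z. Kelley, Pseudorandom generators for read-once branching programs, in any order, FOCS 2018.

[16] A. Ambainis and A. Smith, Small pseudo-random families of matrices: Derandomizing approximate quantum encryption, RANDOM 2004.

[17] V. I. Yashin and M. A. Elovenkova, Characterization of non-adaptive Clifford channels, Quantum Inf. Process. (2025).

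[18] S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright, Online shadow tomography matching the classical bounds, preprint (2026).

[19] S. Aaronson, Shadow tomography of quantum states, STOC 2018.

[20] S. Bravyi and A. Kitaev, Universal quantum computation with ideal Clifford gates and noisy ancillas, Phys. Rev. A **71**, 022316 (2005).

---

# Supplemental Material

## S1. Learners with Bounded Memory

Let each copy live in a space $\mathcal H$ of dimension $D$. Refine the classical outcomes so that they include all Kraus indices. The first $t$ rounds are then described by operators $K:\mathcal H^{\otimes t}\to\mathbb C^{2^q}$ with $\sum_KK^\dagger K=I$. Write $\mathcal M_t(X)=\bigoplus_KKXK^\dagger$. The final output is a function of a rank-one measurement $\mathcal M$ on $\mathcal H^{\otimes N}$, which has the same form with $q=0$.

Suppose that copy $t$ is in the state $(I+\Delta_t)/D$. For $A\subseteq[N]$, put $\Delta_A=\bigotimes_{t\in A}\Delta_t$, extended by identities.

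**Lemma S.1.** *For every $\ell\ge1$, the output distribution $\mathsf P$ satisfies*

$$
\|\mathsf P-\mathsf P_0\|_1\le D^{-N}\Big\|\mathcal M\Big(\sum_{1\le|A|<\ell}\Delta_A\Big)\Big\|_1+\sum_{t=1}^ND^{-t}\Big\|\mathcal M_t\Big(\sum_{|A|=\ell,\ \max A=t}\Delta_A\Big)\Big\|_1 .
$$

*Proof.* Expand $\bigotimes_t(I+\Delta_t)=\sum_A\Delta_A$, and group the sets of size at least $\ell$ by their first $\ell$ elements. The group with first elements $A$, where $\max A=t$, sums to $\Delta_A\otimes\bigotimes_{t'>t}(I+\Delta_{t'})$. The rounds after $t$, supplied with these true states, form a channel. A channel cannot increase the trace norm. ∎

## S2. Proof of the Upper Bound

### S2.1 Proof of Lemma 3

Put $\theta=\eta/14$ and $k=\lceil2\theta^{-2}\ln((M+2)/\theta)\rceil$. On $k$ copies define

$$
\bar O_j=\sum_{a=1}^kO_j^{(a)},\qquad W_j=e^{\theta\bar O_j/2},\qquad\Omega=\sum_jW_j^2 .
$$

Use the instrument with outcomes $(t,j)\in[0,\infty)\times[M]$ and Kraus operators $W_je^{-t\Omega/2}$. It is normalized because $\int_0^\infty\Omega e^{-t\Omega}dt=I$. The measurement returns $j$.

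For the analysis, let $\psi$ purify $\rho$, and put $\Psi_t=e^{-t\Omega/2}\psi^{\otimes k}$. Imagine measuring $\bar O_j/k$ after the instrument, with result $Z\in[-1,1]$. Let $b=\max_i\mathrm{Tr}(\rho O_i)$, attained at $i=*$.

*The value $Z$ is large.* Put $t_0=e^{-\theta k(b-2\theta)}$. Since $\Omega\ge W_*^2$, operator monotonicity of the inverse gives

$$
e^{-t_0\Omega}\le(I+t_0\Omega)^{-1}\le(I+t_0W_*^2)^{-1}.
$$

By Hoeffding's inequality, $\bar O_*\ge k(b-\theta)$ on $\psi^{\otimes k}$ except with probability $e^{-\theta^2k/2}$. Hence

$$
\Pr[t>t_0]=\|\Psi_{t_0}\|^2\le2e^{-\theta^2k/2}.
$$

Also, since $\|\Psi_t\|\le1$,

$$
\Pr[t\le t_0,\ Z\le b-3\theta]\le Mt_0e^{\theta k(b-3\theta)}=Me^{-\theta^2k}.
$$

These probabilities sum to at most $\theta$, so $\mathbb EZ\ge b-5\theta$.

*Few copies are disturbed.* Let $F=\sum_a(I-|\psi\rangle\langle\psi|)^{(a)}$. The function $\langle\Psi_t|F|\Psi_t\rangle$ vanishes at $t=0$ and as $t\to\infty$. Hence $\int_0^\infty\langle\Psi_t|\{\Omega,F\}|\Psi_t\rangle\,dt=0$. The mean of $F$ after the instrument therefore equals

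$$
\int_0^\infty\sum_j\Big\langle W_j\Psi_t\Big|\,F-\tfrac12\big(W_jFW_j^{-1}+W_j^{-1}FW_j\big)\Big|W_j\Psi_t\Big\rangle\,dt .
$$

The middle operator is $[1-\cosh(\tfrac\theta2\,\mathrm{ad}\,\bar O_j)](F)$. It is a sum of $k$ single-copy terms, each of norm at most $\cosh\theta-1\le\theta^2$. So the mean of $F/k$ is at most $\theta^2$.

Given the outcome, let $\omega$ be the single-copy marginal averaged over the $k$ copies. Then $\mathbb E[1-\langle\psi|\omega|\psi\rangle]\le\theta^2$, which implies $\mathbb E\|\omega-|\psi\rangle\langle\psi|\|_1\le2\theta$. Since $\mathbb EZ=\mathbb E\,\mathrm{Tr}(\omega O_j)$, we obtain

$$
\mathbb E[b-\mathrm{Tr}(\rho O_j)]\le7\theta=\eta/2 .
$$

Markov's inequality completes the proof. ∎

### S2.2 Proof of Theorem 4

The Choi state of a Clifford channel is a possibly mixed stabilizer state on at most $2n$ qubits. So there are $2^{O(n^2)}$ channels, and there are at most $n^n$ partitions. Approximate each block to accuracy $\eta/2n$, and approximate $p$ to accuracy $\eta/2$ in $\ell_1$ norm. This gives an $\eta$-net with $\log M=O(L)$. Fix $i_*$ with $\|\rho-\sigma_{i_*}\|_1\le\eta$.

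Suppose that in a given round at least one search succeeds and all estimates are accurate. By the definition of $O_{i_*}$,

$$
\mathrm{Tr}[O_{i_*}(\rho-\bar\sigma)]\ge\|\sigma_{i_*}-\bar\sigma\|_1-\eta\ge\|\rho-\bar\sigma\|_1-2\eta .
$$

The gap found in step 4 is therefore at least $\|\rho-\bar\sigma\|_1-4\eta$. If the algorithm stops, its error is at most $8\eta=\varepsilon$.

Otherwise, $i_*$ survives step 5, because $\mathrm{Tr}(\sigma_{i_*}O_j)\ge v_j-2\eta$. The numbers $\mathrm{Tr}(\sigma_iO_j)$ for $i\in V$ lie in $[-1,1]$ and have mean below $v_j-4\eta$. Hence at least a fraction $\eta$ of them lie below $v_j-2\eta$ and are deleted.

The algorithm thus stops within $1+\eta^{-1}\ln M$ rounds, and we abort it otherwise. It suffices to use $O(\log(L/\varepsilon\delta))$ searches per round, each on $O(L/\varepsilon^2)$ copies. The single-copy estimates fit within the stated total. ∎

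## S3. Proof of the Lower Bound

Write $\mathsf P_h$ for the output distribution on $\rho_h$, and put $c_0=1/4000$. Throughout this section $r$ is sufficiently large.

**Proposition S.2.** *Let $\lambda\le1/2$. Suppose that an integer $\ell\ge r$ satisfies*

$$
N\le2^{c_0r},\qquad\binom N{\le2\ell}\le2^{c_0r^2},\qquad48\lambda^2q\le\ell r .
$$

*Then every learner with $N$ copies and $q$ qubits of memory satisfies $\mathbb E_h\|\mathsf P_h-\mathsf P_0\|_1\le2^{-c_0r}$.*

We give the learner all records $y_1,\dots,y_N$ in advance, which can only help it. Their distribution is the same for every key and for the maximally mixed state. Once they are fixed, copy $t$ is the data register in the state $(I+\lambda U_t)/2^r$, where $U_t=U_h(y_t)$. Put $U_A=\bigotimes_{t\in A}U_t$.

We use the following bound three times. For every $\beta\ge1/800$,

$$
\sum_{1\le|A|\le2\ell}2^{-\beta r\min(|A|,r)}\le\sum_{w\ge1}(N2^{-\beta r})^w+2^{(c_0-\beta)r^2}\le\xi:=2^{-r/1600}. \tag{S1}
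$$

### S3.1 Good seeds

For $A\subseteq[N]$, let $G_A=\sum_{t\in A}s_ts_t^{\mathsf T}$ over $\mathbb F_2$. Call the records *good* if

$$
\operatorname{rank}G_A\ge\tfrac14\min(|A|,r)\qquad\text{whenever }|A|\le2\ell. \tag{S2}
$$

**Lemma S.3.** *The records are good with probability at least $1-\xi$.*

*Proof.* Consider $u\le r$ independent uniform vectors in $\mathbb F_2^r$. If they span dimension less than $u/2$, then more than $u/2$ of them fall in the span of their predecessors. This has probability at most $2^{u-ru/4}$.

Fix $A$ and put $w=\min(|A|,r)$. Split each seed into two halves. An off-diagonal block of $G_A$ equals $S_1S_2^{\mathsf T}$, where $S_1,S_2$ are independent uniform $r\times|A|$ matrices.

Except with probability $2^{w-rw/4}$, the matrix $S_2$ has $\lceil w/2\rceil$ independent rows. The corresponding columns of $S_1S_2^{\mathsf T}$ are then independent and uniform. They span dimension at least $w/4$, except with probability $2^{w-rw/8}$. So (S2) fails for $A$ with probability at most $2^{-rw/10}$. Now apply (S1). ∎

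From here on we fix good records.

### S3.2 Small bias

Let $P=\bigotimes_tP_t$ be a Pauli string on the data registers. Define the sign $\chi_A(P)$ by $U_APU_A=\chi_A(P)P$. Call time $t$ *heavy* for $P$ if $P_t$ has weight greater than $r/10$, and *light* otherwise.

**Lemma S.4.** *If $|A|\le\ell$ and $A$ contains $p$ heavy times, then $|\mathbb E_h\chi_A(P)|\le2^{-r\min(p,r)/800}$.*

*Proof.* The sign is a product over the data qubits $i\in[r]$, and different factors depend on independent parts of the key. Fix $i$ and suppress it in the notation. Its factor is

$$
(-1)^{\sum_{t\in A}(f_tx_t+g_tz_t)},
$$

where $(x_t,z_t)$ is given by Eq. (3), and $(f_t,g_t)\ne(0,0)$ exactly when $P_t$ acts nontrivially on qubit $i$. Let $w$ be the number of such $t\in A$, capped at $r$.

We show that the mean of this factor has magnitude at most $2^{-w/80}$. We use the standard bound

$$
\big|\mathbb E_{a,a'}(-1)^{a^{\mathsf T}Ga'+\text{affine terms}}\big|\le2^{-\operatorname{rank}G}.
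$$

Let $A_1=\{t\in A:f_t=1\}$.

*Case $|A_1|<w/2$.* Fix $a_3$. The exponent is then $a_1^{\mathsf T}G_{A'}a_2$ plus affine terms, where $A'=\{t\in A:g_t+f_t\kappa_{3,t}=1\}$. This set contains every $t\in A$ with $(f_t,g_t)=(0,1)$, so $|A'|\ge w/2$. By (S2), the mean has magnitude at most $2^{-w/8}$.

*Case $|A_1|\ge w/2$.* Fix $a_1$. The exponent is then $a_2^{\mathsf T}G_{A'}a_3$ plus affine terms, where $A'=\{t\in A_1:\kappa_{1,t}=1\}$. The conditional mean has magnitude at most $2^{-\min(|A'|,r)/4}$.

By (S2), the seeds in $A_1$ include $\lceil w/8\rceil$ linearly independent vectors. As $a_1$ varies, their bits $\kappa_{1,t}$ are independent and uniform. The mean therefore has magnitude at most

$$
\Big(\frac{1+2^{-1/4}}2\Big)^{w/8}\le2^{-w/80}.
$$

Finally, consider any $\min(p,r)$ of the heavy times. Their nontrivial entries show that the values of $w$, summed over $i$, total at least $r\min(p,r)/10$. ∎

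### S3.3 Effects of low rank

Let $B\ge0$ act on the first $t$ data registers, with $\mathrm{Tr}B^2=1$ and rank at most $2^q$. For $A\subseteq[t]$, define

$$
\mathsf w(A)=\mathbb E_h\mathrm{Tr}(BU_ABU_A)\ge0 .
$$

**Lemma S.5.** *For $0<z\le1$,*

$$
\sum_{|A|\le\ell}z^{|A|}\mathsf w(A)\le2^{1+12z(q+1)/r}.
$$

*If $q=0$, then also $\sum_{1\le|A|\le\ell}\mathsf w(A)\le3\xi$.*

*Proof.* Draw a Pauli string $P$ with probability $2^{-rt}\,\mathrm{Tr}(BP)^2$. Then $\mathsf w(A)=\mathbb E_P\mathbb E_h\chi_A(P)$. Let $J$ be the set of light times of $P$. Split each $A$ into its light and heavy parts, and apply Lemma S.4 and (S1). This gives

$$
\sum_{|A|\le\ell}z^{|A|}\mathsf w(A)\le(1+\xi)\,\mathbb E_P(1+z)^{|J|}. \tag{S3}
$$

For a fixed Pauli string $Q$ on the registers in $A$, Parseval's identity gives

$$
\Pr[P|_A=Q]=2^{-r|A|}\|\mathrm{Tr}_A(BQ)\|_2^2\le2^{-r|A|}\|B\|_1^2\le2^{q-r|A|}.
$$

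There are at most $2^{0.63r}$ Pauli strings of weight at most $r/10$ on $r$ qubits. Hence

$$
\Pr[A\subseteq J]\le2^{q-r|A|/3}. \tag{S4}
$$

A union bound gives $\Pr[|J|\ge j]\le N^j2^{q-rj/3}\le2^{q-rj/4}$, and so $\mathbb E\,2^{r|J|/8}\le2^{q+1}$. By Jensen's inequality, $\mathbb Ee^{z|J|}\le2^{12z(q+1)/r}$. Together with (S3), this proves the first claim.

If $q=0$, then (S4) gives

$$
\mathbb E\,2^{|J|}=\sum_A\Pr[A\subseteq J]\le(1+2^{-r/3})^N\le1+\xi .
$$

Use (S3) with $z=1$ and subtract $\mathsf w(\emptyset)=1$. ∎

### S3.4 Proof of Proposition S.2

Let $\mathcal G$ be the event that, for every nonempty $A$ with $|A|\le2\ell$, some $i$ satisfies

$$
\sum_{t\in A}\kappa_{i1,t}\,s_t\ne0 .
$$

This event depends only on the vectors $a_{i1}$. The displayed sum equals $G_Aa_{i1}$ plus a fixed vector. So $A$ violates the condition with probability at most $2^{-r\operatorname{rank}G_A}$. By (S1) and (S2), $\Pr[\mathcal G]\ge1-\xi$.

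Let $A\ne A'$ have size at most $\ell$. On $\mathcal G$, Eq. (4) shows that averaging over the $b_i$ annihilates $\mathrm{Tr}(BU_ABU_{A'})$. The terms with $A=A'$ are nonnegative. Thus, for any family $\mathcal F$ of such sets and $X=\sum_{A\in\mathcal F}\lambda^{|A|}U_A$,

$$
\mathbb E_h\big[1_{\mathcal G}\,\mathrm{Tr}(BXBX)\big]\le\sum_{A\in\mathcal F}\lambda^{2|A|}\mathsf w(A). \tag{S5}
$$

For a nonzero Kraus operator $K$ of $\mathcal M_t$, put

$$
p_K=2^{-rt}\,\mathrm{Tr}K^\dagger K,\qquad B=\big(K^\dagger K/\mathrm{Tr}K^\dagger K\big)^{1/2}.
$$

The numbers $p_K$ sum to one. The operator $B$ has rank at most $2^q$ and does not depend on $h$. Hölder's inequality gives

$$
2^{-rt}\|KXK^\dagger\|_1=p_K\|BXB\|_1\le p_K\sqrt{\mathrm{Tr}(BXBX)}. \tag{S6}
$$

Now apply Lemma S.1 on $\mathcal G$, and bound each term using (S6), Cauchy–Schwarz, and (S5). The first term involves rank-one effects, so its mean is at most $\sqrt{3\xi}$ by Lemma S.5.

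For each of the other $N$ terms, Lemma S.5 with $z=4\lambda^2$ gives

$$
\lambda^{2\ell}\sum_{|A|=\ell}\mathsf w(A)\le4^{-\ell}\,2^{1+48\lambda^2(q+1)/r}\le2^{2-\ell}.
$$

Bad records and the complement of $\mathcal G$ each contribute at most $2\xi$. Altogether,

$$
\mathbb E_h\|\mathsf P_h-\mathsf P_0\|_1\le4\xi+\sqrt{3\xi}+N2^{1-\ell/2}\le2^{-c_0r}.\qquad∎
$$

### S3.5 Proof of Theorem 5

Choose the smallest $\lambda=2^{-v/2}$ exceeding $2\varepsilon$. Then $\lambda\le\min\{1/2,\,3\varepsilon\}$, and $v\le r$ if $c$ is small. A successful learner distinguishes each $\rho_h$ from the maximally mixed state. So $\|\mathsf P_h-\mathsf P_0\|_1\ge2/3$ for every $h$.

Put $x=\log(2+N/n^2)$ and $\ell=\lfloor c_1r^2/x\rfloor$. Using $\binom N{\le j}\le[e(1+N/j)]^j$, we get

$$
\log\binom N{\le2\ell}=O\big(c_1\log(1/c_1)\big)\,r^2 .
$$

Fix $c_1$ so that this is at most $c_0r^2$. There is then a constant $c_2>0$ for which the conditions

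$$
N\le2^{c_2n},\qquad q\le\frac{c_2n^3}{\varepsilon^2\log(2+N/n^2)} \tag{S7}
$$

imply $\ell\ge r$ and the other hypotheses of Proposition S.2. This proves (a).

For (b), a single joint measurement on at most $k$ copies is a learner with $N=k$ and $q\le kn$. Under the stated bounds on $k$ and $\varepsilon$, it satisfies (S7) when $c$ is small.

Consider the hybrids in which the first $i$ blocks are maximally mixed and the later blocks are copies of $\rho_h$. The history before block $i$ is independent of $h$ in hybrids $i-1$ and $i$. By Proposition S.2, their output distributions differ by at most $2^{-c_0r}$ on average over $h$. At least $\tfrac23\,2^{c_0r}$ blocks are therefore needed. ∎

## S4. Random Clifford Frames

### S4.1 Proof of Theorem 6

Put $D=2^n$ and $\Delta=D\sigma-I$. Define a measure on pairs of basis strings by $p(x,y)=|\Delta_{xy}|^2/D$. Its total mass is $\Lambda-1$. Let $\nu$ be the largest atom of its three marginals on $x$, $y$, and $x+y$.

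*Choice of frame.* We may replace $\sigma$ by any Clifford conjugate. The marginals on $x$ and on $y$ both equal $(\Delta^2)_{xx}/D$. For a random conjugate, the two-design property bounds the mean of their sum of squares by $2\Lambda^2/D$.

The marginal on $x+y$ at $z$ is the total score of the nonidentity Paulis with $X$-part $z$. Two distinct Paulis receive the same $X$-part with probability $1/(D+1)$. So the mean of its sum of squares is at most $\Lambda\mu+\Lambda^2/D$. Hence some conjugate has $\nu\le2\Lambda\sqrt\mu$, and we fix it.

*Splitting by rank.* For operators on $j$ copies, use the inner product $\langle X,Y\rangle=D^{-j}\mathrm{Tr}X^\dagger Y$ and its norm $\|\cdot\|$. To the matrix unit $|x_1\dots x_j\rangle\langle y_1\dots y_j|$, associate the $n\times2j$ binary matrix $W$ with columns $x_1,y_1,\dots,x_j,y_j$. Write $\Delta^{\otimes j}=X_{\rm lo}+X_{\rm hi}$, according to whether $\operatorname{rank}W\le15j/8$ or not.

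*Low rank.* If $\operatorname{rank}W\le15j/8$, then at least $j/16$ of the pairs $(x_a,y_a)$ fail to raise the dimension of the preceding span by two. For such a pair, one of $x_a$, $y_a$, $x_a+y_a$ lies in that span. This event has $p$-mass at most $3\cdot4^j\nu$. Therefore

$$
D^{-j}\|X_{\rm lo}\|_1\le\|X_{\rm lo}\|\le(2\Lambda)^{j/2}(3\cdot4^j\nu)^{j/32}\le\big(2\cdot4^j\Lambda\mu^{1/64}\big)^j. \tag{S8}
$$

*High rank.* Generate the uniform Clifford $C$ as a product of three independent factors. First apply $|x\rangle\mapsto|Ex\rangle$ with $E$ uniform in $\mathrm{GL}_n(\mathbb F_2)$. Then apply $|x\rangle\mapsto(-1)^{x^{\mathsf T}Rx}|x\rangle$ with $R$ a uniform binary matrix. Finally apply a uniform Clifford.

For an operator $Y$, let $Y_G$ be its part with $WW^{\mathsf T}=G$. The second step multiplies $Y_G$ by the character $(-1)^{\mathrm{Tr}(RG)}$. These characters are orthogonal for distinct $G$.

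The first step maps $G$ to a uniform point of its orbit $\{EGE^{\mathsf T}\}$. For the terms of $X_{\rm hi}$, Sylvester's inequality gives $7j/4<\operatorname{rank}G\le2j$. The orbit has at least as many elements as there are subspaces of $\mathbb F_2^n$ of that dimension, hence at least $D^{7j/4}2^{-4j^2}$.

Let $X'$ be $X_{\rm hi}$ after the first step, and let $X''$ be $X_{\rm hi}$ after the second. For every $Y$,

$$
\mathbb E|\langle Y,X''\rangle|^2\le\sum_G\|Y_G\|^2\,\mathbb E\|X'_G\|^2\le\|Y\|^2\Lambda^j2^{4j^2}D^{-7j/4}.
$$

Take $Y=D^j|\phi\rangle\langle\phi|$, for which $\|Y\|^2=D^j$, and absorb the last Clifford factor into $\phi$. Writing $X_{\rm hi}^C$ for the conjugate by $C^{\otimes j}$, we obtain

$$
\mathbb E_C|\langle\phi|X_{\rm hi}^C|\phi\rangle|\le\big(4^j\Lambda D^{-3/8}\big)^j\qquad\text{for every unit vector }\phi. \tag{S9}
$$

The same bound holds for the mean $\ell_1$ norm of any fixed measurement applied to $D^{-j}X_{\rm hi}^C$. For an instrument with a $q$-qubit output, it holds with an extra factor $4^q$. This is because $\|Y\|_1\le\sum_P|\mathrm{Tr}(PY)|$ on $q$ qubits.

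*Assembly.* Apply Lemma S.1 with $\ell=\lfloor16q/n\rfloor+1$, so that $4^q\le D^{\ell/8}$. Use the triangle inequality over the sets $A$, and absorb the maximally mixed copies outside $A$ into the instrument. The factor $4^q$ is needed only when $|A|=\ell$.

Since $\mu\ge1/D$, the bounds (S8) and (S9) give

$$
\mathbb E_C\|\mathsf P_{C\sigma C^\dagger}-\mathsf P_0\|_1\le2\sum_{j=1}^\ell\zeta^j,\qquad\zeta=2N4^\ell\Lambda\mu^{1/64}.
$$

If $\zeta\le1/2$, the sum is at most $4\zeta$. If $\zeta>1/2$, the bound $4\zeta$ holds trivially. Since $4^\ell\le4\cdot2^{32q/n}$, this proves Eq. (5). ∎

### S4.2 Proof of Corollary 7

In case (a), every marginal is a possibly mixed stabilizer state. Differences of Bell outcomes are uniform on the symplectic complement of its stabilizer group. So $O(n)$ of them determine the group, and $O(n)$ further copies determine the signs, as in Ref. [4].

For (b), let $\tau$ have Bloch vector $(x,y,z)$ of length $\varrho$. Its entropy is $\mathsf S=h_2((1-\varrho)/2)$, where $h_2$ is the binary entropy. Let $p_\tau$ be the Bell distribution of $\tau\otimes\tau$, and let $\mathsf H$ be its entropy.

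*An entropy gap.* The distribution $p_\tau$ is an injective affine function of $(x^2,y^2,z^2)$. By strict concavity of entropy,

$$
\mathsf H\ge1+h_2\big((1-\varrho^2)/2\big),
$$

with equality only on the coordinate axes. The right side exceeds $1+\mathsf S$ when $0<\varrho<1$. So $\mathsf H>1+\mathsf S$ for every $\tau$ in case (b).

By Hoeffding's inequality, there is $\delta_0\in(0,(\mathsf H-1-\mathsf S)/2]$, depending only on $\tau$, with the following property. The outcomes of $p_\tau^{\otimes n}$ with probability above $2^{-n(\mathsf H+1+\mathsf S)/2}$ have total mass at most $2^{-\delta_0n}$.

*Smoothing.* Put $\gamma=\delta_0/2000$. Let $\tilde\tau$ be the normalized restriction of $\tau^{\otimes n}$ to its eigenvalues in $[2^{-n(\mathsf S+\gamma)},2^{-n(\mathsf S-\gamma)}]$. For large $n$ we have $\|\tilde\tau-\tau^{\otimes n}\|_1=2^{-\Omega(n)}$ and $\tilde\tau\le2\tau^{\otimes n}$. Moreover,

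$$
\Lambda_0:=\sum_Ps_{\tilde\tau}(P)=2^n\mathrm{Tr}\,\tilde\tau^2\le2^{n(1-\mathsf S+\gamma)+1}.
$$

The Fourier coefficients of the Bell distribution $\tilde p$ of $\tilde\tau\otimes\tilde\tau$ are, up to sign, the scores of $\tilde\tau$. Thus $\tilde p\le4^{-n}\Lambda_0$, and also $\tilde p\le4p_\tau^{\otimes n}$. Use the first bound on the exceptional outcomes above and the second on the rest. Parseval's identity then gives

$$
\sum_Ps_{\tilde\tau}(P)^2=4^n\sum_u\tilde p(u)^2=O\big(2^{n(1-\mathsf S+\gamma-\delta_0)}\big).
$$

*The marginal.* Keep $n'=\lceil n(1+\mathsf S)/2+\gamma n\rceil$ qubits. Let $\sigma$ be the corresponding marginal of $U_{\rm c}\tilde\tau U_{\rm c}^\dagger$, with $U_{\rm c}$ uniform. Conjugation by $U_{\rm c}$ sends each nonidentity Pauli to a uniform one, so

$$
\mathbb E\sum_{P\ne I}s_\sigma(P)=O(2^{3\gamma n}),\qquad\mathbb E\sum_{P\ne I}s_\sigma(P)^2=O\big(2^{(3\gamma-\delta_0)n}\big).
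$$

By Markov's inequality, except with probability $O(2^{-\gamma n})$, the state $\sigma$ has $\Lambda\le2^{4\gamma n}+1$ and $\mu\le2^{(2\gamma-\delta_0/2)n}$. In that case $\Lambda\mu^{1/64}\le2^{-\delta_0n/256}$.

The distribution of $\sigma$ is Clifford invariant, so Theorem 6 applies. For small $c_\tau$, the output of a learner with $c_\tau n^2$ qubits and $2^{c_\tau n}$ copies is on average $2^{-\Omega(n)}$-close to $\mathsf P_0$. Replacing $\tilde\tau$ by $\tau^{\otimes n}$ adds at most $N2^{-\Omega(n)}$.

Finally, $\sigma$ has rank at most $2^{n(\mathsf S+\gamma)}2^{n-n'}\le2^{n'-\gamma n}$. By Clifford invariance, its support projector $\Pi$ satisfies $\mathbb E\,\Pi\le2^{-\gamma n}I$. An estimate drawn from $\mathsf P_0$ is independent of $U_{\rm c}$, so it has mean weight at most $2^{-\gamma n}$ on $\Pi$. With probability $1-o(1)$, it is therefore at trace-norm distance $2-o(1)$ from the true marginal. The same then holds for the learner's actual estimate. ∎
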